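# A Direct Proof of the Solution to a Tropical Optimization Problem with Boundary Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Krivulin's theorem on the minimum of $x^{-}Ax\oplus x^{-}p\oplus q^{-}x\oplus r$ subject to $g\le x\le h$ over an idempotent semifield. Earlier proofs solve a parametrized system of inequalities, using general theorems on linear inequalities and the extremal property of the spectral radius. We use instead that the formula for the minimum is homogeneous and isotone in the data. Homogeneity removes the parameter. One substitution then gives both the whole lower bound and the form of every solution, and the converse needs only the pigeonhole principle.

## 1 Introduction

Tropical mathematics studies algebraic systems in which addition is idempotent. It grew out of work of the 1960s, including that of Cuninghame-Green [1] and Vorob'ev [2], and is presented in the books by Baccelli et al. [3] and Butkovič [4].

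Optimization has been part of the subject since [1], and some tropical problems can be solved in closed form. The main theorem of Krivulin [5, Theorem 18] is a result of this kind. It gives the minimum and all minimizers of a nonlinear function of a vector that is bounded from below and above.

Our purpose is to prove this theorem directly from the axioms of a semifield. The proof uses no eigenvectors, no normal form of a matrix and no general solution of a system of inequalities, and it has no parameter to solve for. The assumption of a nonzero spectral radius is replaced by a weaker one, which is also necessary.

Section 2 fixes the notation, and Section 3 proves the one auxiliary inequality. Section 4 reviews the earlier proofs and credits the ideas we borrow. The theorem is stated and proved in Section 5.

## 2 Preliminary Definitions and Notation

### 2.1 Idempotent Semifield

We work in the setting of [5]. Let $\mathbb X$ be a commutative semifield with zero $\mathbb 0$, identity $\mathbb 1$ and idempotent addition $\oplus$. The order, in which $a\le b$ means $a\oplus b=b$, is assumed linear, so a finite sum equals its greatest term. Both operations are isotone.

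Every element is assumed to have a $k$th root for each integer $k\ge1$. Since $a<b$ implies $a^k<b^k$, the root is unique, and $a^{1/k}\le t$ is equivalent to $a\le t^k$. The standard example is $\mathbb R\cup\{-\infty\}$ with the operations $\max$ and $+$.

### 2.2 Matrix Algebra

Matrix operations and the trace are defined as usual, with $\oplus$ as addition, and inequalities are read entry by entry. For $A\in\mathbb X^{n\times n}$, the Kleene star and the spectral radius are

$$
A^{*}=I\oplus A\oplus\cdots\oplus A^{n-1},
\qquad
\lambda=\bigoplus_{m=1}^{n}(\operatorname{tr}A^{m})^{1/m}.
\tag{1}
$$

A vector is *regular* if none of its entries is $\mathbb 0$. For a regular column or row $x$, we obtain $x^{-}$ by transposing and inverting every entry. This operation reverses inequalities. For a regular column $x$, we have $x^{-}x=\operatorname{tr}(xx^{-})=\mathbb 1$.

A sum is at most $t$ exactly when each of its terms is. Hence, for a regular column $x$, a column $y$ and a row $z$,

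$$
x^{-}Ax\le t\iff A\le txx^{-},
\qquad
x^{-}y\le t\iff y\le tx,
\qquad
zx\le t\iff z\le tx^{-}.
\tag{2}
$$

## 3 An Inequality for the Kleene Star

The following inequality is classical and is usually attributed to Carré [6]. We include its standard proof.

**Lemma 1.** *If $\operatorname{tr}A^{m}\le\mathbb 1$ for $m=1,\dots,n$, then $AA^{*}\le A^{*}$.*

*Proof.* It suffices to show that $A^{n}\le A^{*}$. The entry $(i,j)$ of $A^{n}$ is a sum of products $a_{i_0i_1}\cdots a_{i_{n-1}i_n}$ with $i_0=i$ and $i_n=j$. In each product, two of the $n+1$ indices coincide, say $i_k=i_{k+m}$ with $m\ge1$. The $m$ factors between them have product at most $\operatorname{tr}A^{m}\le\mathbb 1$. The remaining factors have product at most $(A^{n-m})_{ij}\le(A^{*})_{ij}$. (If $m=n$, this product is empty and $i=j$.) ∎

*Remark.* In [5], the spectral radius is introduced as the greatest eigenvalue, together with formula (1). We use only the formula. For completeness, we recall why the two descriptions agree when either value is nonzero (see [1, 4]).

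Let $Ay=\nu y$, where $\nu$ and $y$ are nonzero. From any index $i$ with $y_i\ne\mathbb 0$, we can pass to an index $j$ with $a_{ij}y_j=\nu y_i$, and then $y_j\neq\mathbb 0$. Repeating this step produces a cycle of some length $m\le n$. Multiplying the equalities along the cycle gives $\nu^m\le\operatorname{tr}A^m$, so $\nu\le\lambda$.

Conversely, if $\lambda>\mathbb 0$, scale $A$ to make $\lambda=\mathbb 1$. Then $(AA^{*})_{ii}=\mathbb 1$ for some $i$, and $A^{*}=I\oplus AA^{*}$ by Lemma 1. Thus $A^{*}$ and $AA^{*}$ have the same $i$th column, which is an eigenvector for $\lambda$.

## 4 Overview of Known Solutions and Proofs

Cuninghame-Green [1] showed that the minimum of $x^{-}Ax$ equals $\lambda$. Engel and Schneider [7] obtained related results in terms of diagonal scaling. Krivulin found all minimizers of this function under inequality constraints in [8], and all minimizers of $x^{-}Ax\oplus x^{-}p\oplus q^{-}x\oplus r$ without constraints in [9]. The theorem of [5] treats the latter function under boundary constraints.

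The proof in [5] relies on three earlier results:

- the general solution of $Ax\le d$;
- the general solution of $Ax\oplus b\le x$, derived in [10] from the irreducible case, the block-triangular normal form and Carré's inequality;
- the bound $x^{-}Ax\ge\lambda$, proved in [9] with eigenvectors of the diagonal blocks of the normal form.

With the unknown minimum as a parameter, that proof solves one inequality for $x$ and a second for the vector that generates $x$. It then expands the consistency condition into three families of scalar inequalities and solves these for the parameter.

A later proof [11, Theorem 7 and Corollary 8] applies the same scheme to a problem with further constraints, and also uses binomial identities for matrices. It relaxes the assumption $\lambda>\mathbb 0$ to $\lambda\oplus(q^{-}p)^{1/2}\oplus r>\mathbb 0$. Parsons, Sergeev and Wang [12] study related problems over the max-plus reals by means of mean-payoff games. They reprove a closed-form solution for an objective without the term $x^{-}Ax$, and give algorithms when that term is present.

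Our proof borrows two ideas besides Lemma 1. The first equivalence in (2) is the diagonal scaling view of $x^{-}Ax$, as in [7] and in Butkovič and Schneider [13]. The passage between $Ax\le x$ and $x=A^{*}u$ is also standard; see [13] and [9, Lemma 2]. The simplification comes from applying the scaling inequalities to the entire formula for the minimum, after normalizing it to $\mathbb 1$. This one step replaces both the spectral bound and the parametric calculation, and it also shows that no solution is missed.

## 5 Direct Solution to the Constrained Problem

Let $A\in\mathbb X^{n\times n}$, $p,q,g,h\in\mathbb X^{n}$ and $r\in\mathbb X$. The problem, posed over regular vectors $x\in\mathbb X^n$, is to

$$
\text{minimize}\quad f(x)=x^{-}Ax\oplus x^{-}p\oplus q^{-}x\oplus r
\qquad\text{subject to}\quad g\le x\le h.
\tag{3}
$$

**Theorem 2** (Krivulin [5], for $\lambda>\mathbb 0$). *Let $A$ have spectral radius $\lambda$, let $q$ and $h$ be regular, and let $h^{-}g\le\mathbb 1$. Put*

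$$
\mu=\lambda
\oplus\bigoplus_{m=0}^{n-1}(q^{-}A^{m}p)^{1/(m+2)}
\oplus\bigoplus_{m=0}^{n-1}(q^{-}A^{m}g\oplus h^{-}A^{m}p)^{1/(m+1)}
\oplus\bigoplus_{m=1}^{n-1}(h^{-}A^{m}g)^{1/m}
\oplus r,
\tag{4}
$$

*and suppose that $\mu>\mathbb 0$, as is the case when $\lambda>\mathbb 0$. Then the minimum in (3) equals $\mu$, and a regular vector $x$ is a solution if and only if*

$$
x=(\mu^{-1}A)^{*}u,
\qquad
\mu^{-1}p\oplus g\le u\le\bigl((\mu^{-1}q^{-}\oplus h^{-})(\mu^{-1}A)^{*}\bigr)^{-}
\tag{5}
$$

*for some vector $u$. This vector can be chosen regular, and every regular $u$ gives a regular $x$.*

*Proof.* With $\lambda$ written out by (1), and $r$ read as $r^{1/1}$, the right-hand side of (4) is a sum of roots. Observe that *each product under a $k$th root has exactly $k$ factors taken from $A,p,q^{-},r$.*

Consequently, multiplying $A,p,q^{-},r$ by $\mu^{-1}$ multiplies both $f$ and (4) by $\mu^{-1}$. It changes neither the set of solutions nor the set described by (5). We may therefore assume that $\mu=\mathbb 1$, so every radicand is at most $\mathbb 1$. Now (5) reads

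$$
x=A^{*}u,\qquad p\oplus g\le u\le v,
\qquad\text{where}\quad v^{-}=(q^{-}\oplus h^{-})A^{*}.
\tag{6}
$$

The last row vector is at least $h^{-}$, so $v$ is regular.

*Necessity.* Let $x$ be a regular feasible vector, and let $t=f(x)$. By (2) and the constraints,

$$
A\le txx^{-},\quad p\le tx,\quad q^{-}\le tx^{-},\quad r\le t,
\qquad g\le x,\quad h^{-}\le x^{-}.
$$

Substitute these bounds into (4). Since $x^{-}x=\operatorname{tr}(xx^{-})=\mathbb 1$, all the vectors cancel, and the radicand of each $k$th root is at most $t^{k}$. For example,

$$
\operatorname{tr}A^{m}\le\operatorname{tr}\bigl((txx^{-})^{m}\bigr)=t^{m},
\qquad
q^{-}A^{m}g\le tx^{-}(txx^{-})^{m}x=t^{m+1}.
$$

Hence $\mathbb 1=\mu\le t$. If $t=\mathbb 1$, the same substitution gives $A^{*}x\le x$, $p\oplus g\le x$ and $v^{-}\le x^{-}$. Since $A^{*}\ge I$, this is (6) with $u=x$.

*Sufficiency.* Let $x$ be a regular vector of the form (6). Lemma 1 gives the first of the inequalities

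$$
Ax=AA^{*}u\le x,
\qquad
p\oplus g\le u\le x,
\qquad
(q^{-}\oplus h^{-})x=v^{-}u\le\mathbb 1,
$$

and the other two follow from (6). By (2), and since $r\le\mathbb 1$, they say that $g\le x\le h$ and $f(x)\le\mathbb 1$.

*Existence.* The product $v^{-}(p\oplus g)=(q^{-}\oplus h^{-})A^{*}(p\oplus g)$ is a sum of $h^{-}g$ and radicands from (4), so it is at most $\mathbb 1$. By (2), $p\oplus g\le v$, and the regular vector $u=v$ is admissible in (6). Every regular $u$ gives a regular $x$, because $A^{*}u\ge u$. Thus the lower bound $\mathbb 1$ is attained, and it is attained exactly at the regular vectors (6). ∎

The assumption $\mu>\mathbb 0$ cannot be dropped, since $f(x)\ge q^{-}x>\mathbb 0$ for every regular $x$. Note also that the proof of the theorem uses Lemma 1 only through $AA^{*}u\le A^{*}u$. For regular $u$, this inequality is itself the case $p=g=0$, $r=\mathbb 1$, $q=h=A^{*}u$ of the theorem, so every proof has to establish it.

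## References

Numbered results are cited from the arXiv versions.

[1] R. A. Cuninghame-Green. Describing industrial processes with interference and approximating their steady-state behaviour. *Oper. Res. Quart.*, 13:95–100, 1962.

[2] N. N. Vorob'ev. The extremal matrix algebra. *Soviet Math. Dokl.*, 4:1220–1223, 1963.

[3] F. Baccelli, G. Cohen, G. J. Olsder, and J.-P. Quadrat. *Synchronization and Linearity*. Wiley, 1992.

[4] P. Butkovič. *Max-linear Systems: Theory and Algorithms*. Springer, 2010.

[5] N. Krivulin. Algebraic solutions of tropical optimization problems. *Lobachevskii J. Math.*, 36(4):363–374, 2015. arXiv:1406.1777.

[6] B. A. Carré. An algebra for network routing problems. *J. Inst. Math. Appl.*, 7:273–294, 1971.

[7] G. M. Engel and H. Schneider. Diagonal similarity and equivalence for matrices over groups with 0. *Czechoslovak Math. J.*, 25:389–403, 1975.

[8] N. Krivulin. A constrained tropical optimization problem: Complete solution and application example. *Contemp. Math.*, 616:163–177, 2014. arXiv:1305.1454.

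[9] N. Krivulin. Extremal properties of tropical eigenvalues and solutions to tropical optimization problems. *Linear Algebra Appl.*, 468:211–232, 2015. arXiv:1311.0442.

[10] N. Krivulin. A multidimensional tropical optimization problem with a nonlinear objective function and linear constraints. *Optimization*, 64:1107–1129, 2015. arXiv:1303.0542.

[11] N. Krivulin. Direct solution to constrained tropical optimization problems with application to project scheduling. *Comput. Manag. Sci.*, 14:91–113, 2017. arXiv:1501.07591.

[12] J. Parsons, S. Sergeev, and H. Wang. Tropical pseudolinear and pseudoquadratic optimization as parametric mean-payoff games. arXiv:2009.12930, 2020.

[13] P. Butkovič and H. Schneider. Applications of max algebra to diagonal scaling of matrices. *Electron. J. Linear Algebra*, 13:262–273, 2005.
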